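# Last Iterate Rates for Relaxed Approximate Proximal Point via a Lipschitz Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed approximate proximal point method (RAPP) of Pethick, Xie and Cevher has an $\mathcal O(1/K)$ last iterate rate on cohypomonotone inclusions. We give a short proof of this result. The square root of the usual potential for the exact iteration is Lipschitz, and its Lipschitz constant grows at the same rate at which it forces the residual to decay. A relative error $q$ in the resolvent therefore multiplies the potential by at most $1+3q$, and the rate follows by induction. The argument covers the whole range $\rho>-1/L$, does not assume bounded iterates, and needs half as many inner steps. It also recovers the original bound for arbitrary random errors, including its constants.

## 1 Introduction

Proximal steps can stabilize nonconvex-nonconcave training, but they can rarely be computed exactly. RAPP (Pethick et al., 2023) approximates each one with $\tau$ explicit steps and then interpolates with the current point. Its authors prove that the last iterate has squared residual $\mathcal O(1/K)$ on $\rho$-comonotone problems with $\rho>-1/(2L)$, with a constant independent of $\rho$. The result has two forms: a bound for arbitrary resolvent errors (their Thm. 6.2) and a rate for RAPP itself (their Cor. 6.4).

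With an exact resolvent the rate takes two lines, so nearly all the work lies in handling the errors. The established route proves a Fejér inequality with errors and a residual decrease with errors. It then passes from the average to the last iterate through a double sum, and controls the resulting cross terms with a bound on the iterates. This raises a question: *can the errors be handled without repeating the analysis of the exact iteration?* We show that one triangle inequality suffices.

Our contributions are the following.

1. We pair a potential $V_k$ for the exact iteration with a number $\ell_k$ of order $\sqrt k$. The potential is $\ell_k$-Lipschitz, and the residual is $\mathcal O(V_k/\ell_k)$. The error of RAPP is proportional to the residual, so the two occurrences of $\ell_k$ cancel.
2. We derive both forms of the result from a single recursion, (5) below. For RAPP, the terms involving the diameter of the trajectory disappear.
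3. The same proof covers the extended range $\rho>-1/L$ and stochastic feedback.

Table 1 compares the two arguments. Complete proofs are in Appendices A–C. The only outside results they use are the theorems of Banach and Minty.

**Table 1:** Ingredients of the last iterate proof for RAPP.

| | Pethick et al. (2023) | This paper |
|---|---|---|
| Fejér inequality | with errors | exact step only |
| Decrease of the residual | with errors | exact step only |
| From average to last iterate | double sum | not needed |
| Bound on the iterates | assumed | part of the conclusion |
| $-1/L<\rho\le-1/(2L)$ | separate extension | same proof |
| Inner steps | $2\log K/\log(1/\gamma L)$ | $\log K/\log(1/\gamma L)$ |

## 2 Related work

**Cohypomonotone problems.** Combettes & Pennanen (2004) study relaxed inexact proximal methods for this class, and Gorbunov et al. (2023) give last iterate rates for the exact proximal point method. The resolvent inequalities in Lemma 4.3 are known from Bauschke et al. (2021). The contraction in Lemma 4.1 is the one behind RAPP, and it appears earlier in Nemirovski (2004) and Cevher et al. (2023). The range $\rho>-1/L$ is due to Alacaoglu et al. (2024). They also measure the inner error relative to the residual, as we do, and bound the average residual without assuming bounded iterates. Pethick et al. credit them with the first mention of a last iterate guarantee for a similar scheme in this range.

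**Inexact Krasnosel'skiĭ–Mann iterations.** The route described in the introduction is that of Liang et al. (2016, Thm. 1) and Davis & Yin (2016, Thm. 1). These are the closest earlier proofs. Combettes & Madariaga (2026) develop a stochastic version of it. Bravo et al. (2019) treat general normed spaces by a different method, based on a Markov reward process.

**Potentials.** The error-free argument goes back to Brézis & Lions (1978). The square of our $V_k$ is its standard Lyapunov form; see Ryu & Yin (2022, Ch. 2), and Diakonikolas & Wang (2022) for a related potential. Deducing robustness from the regularity of a Lyapunov function is classical in stability theory (Khalil, 2002, Ch. 9). Bounds in which weighted errors add to the initial distance appear for convex minimization in Schmidt et al. (2011). What we add is the pairing of parts (ii) and (iii) of Lemma 5.1, and the proofs that it yields.

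## 3 Setup

The problem is to find $z\in\mathbb R^n$ with $0\in Sz:=Az+Fz$. For a constrained minimax problem, $F$ is the descent-ascent field and $A$ is the normal cone of the feasible set.

**Assumption 3.1.**

(i) $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximally monotone.

(ii) $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz.

(iii) $S$ is $\rho$-comonotone for some $\rho>-1/L$ (with $1/0=\infty$), that is,
$$\langle u-v,x-y\rangle\ge\rho\|u-v\|^2\qquad\text{whenever } u\in Sx,\ v\in Sy.$$

This assumption is in force throughout, and $z^\star$ denotes an arbitrary zero of $S$. We fix a stepsize $\gamma>0$ and an interpolation parameter $\lambda$ such that
$$0<\lambda<2\beta,\qquad\text{where }\beta:=1+\rho/\gamma. \tag{1}$$
We write $c:=\lambda(2\beta-\lambda)$, so that $0<c\le\beta^2$. The resolvent, the residual and the exact relaxed step are
$$J:=(\operatorname{id}+\gamma S)^{-1},\qquad R:=\operatorname{id}-J,\qquad T:=\operatorname{id}-\lambda R.$$

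**Remark 3.2.** The main statements of Pethick et al. (2023) take $\rho>-\gamma/2$ and $\lambda\in(0,1)$. In that case (1) holds, $\beta>1/2$ and $c\ge\lambda(1-\lambda)$. Any bound in terms of $1/c$ then gives a bound independent of $\rho$.

## 4 The resolvent and its approximation

For $\gamma L<1$ and an integer $\tau\ge1$, RAPP is the iteration
$$
\begin{aligned}
w_k^0&=z^k,\\
w_k^{t+1}&=(\operatorname{id}+\gamma A)^{-1}(z^k-\gamma Fw_k^t),\qquad t=0,\dots,\tau-1,\\
z^{k+1}&=(1-\lambda)z^k+\lambda w_k^\tau.
\end{aligned}\tag{RAPP}
$$
Since the inner loop starts at $z^k$, its error is at most a fixed fraction of the residual at $z^k$.

**Lemma 4.1.** *Suppose $\gamma L<1$. Then $J$ is single-valued with domain $\mathbb R^n$, and*
$$\|w_k^\tau-Jz^k\|\le q\,\|Rz^k\|,\qquad\text{where } q:=(\gamma L)^\tau.$$

**Remark 4.2.** Under (1), $J$ is also single-valued with full domain when $\gamma L\ge1$ (Appendix D.1). RAPP does not use such stepsizes, but Theorem 6.1 allows them.

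Comonotonicity enters the rates only through the next two inequalities.

**Lemma 4.3.** *We have $Rz^\star=0$ and, for all $x,y\in\mathbb R^n$,*
$$\beta\|Rx-Ry\|\le\|x-y\|, \tag{2}$$
$$\|Tx-Ty\|^2+c\|Rx-Ry\|^2\le\|x-y\|^2. \tag{3}$$

## 5 A Lipschitz potential for inexact iterations

For $k\ge0$ define
$$V_k(z):=\sqrt{\|z-z^\star\|^2+ck\|Rz\|^2},\qquad \ell_k:=\sqrt{1+ck/\beta^2}.$$
The following lemma concerns only these functions and the exact step.

**Lemma 5.1.** *For all $k\ge0$ and $z\in\mathbb R^n$:*

(i) $V_{k+1}(Tz)\le V_k(z)$;

(ii) *$V_k$ is $\ell_k$-Lipschitz;*

(iii) $\beta\ell_k\|Rz\|\le V_k(z)$.

Now consider the inexact Krasnosel'skiĭ–Mann iteration
$$z^{k+1}=(1-\lambda)z^k+\lambda(Jz^k+e^k)=Tz^k+\lambda e^k, \tag{4}$$
started at a fixed $z^0$. RAPP is the case $e^k=w_k^\tau-Jz^k$. Parts (i) and (ii) immediately give
$$\boxed{\,V_{k+1}(z^{k+1})\le V_k(z^k)+\lambda\ell_{k+1}\|e^k\|.\,} \tag{5}$$

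**Remark 5.2.** The square root matters, since $V_k^2$ is not Lipschitz. Perturbing it produces cross terms $\|e^k\|\|z^k-z^\star\|$, and these are what call for a bound on the iterates.

## 6 Last iterate rates under cohypomonotonicity

Multiplying (5) by $V_{k+1}(z^{k+1})+V_k(z^k)$ and summing gives Thm. 6.2 of Pethick et al. (2023), which we state in its original form.

**Theorem 6.1 (Arbitrary errors).** *Suppose $\rho>-\gamma/2$ and $\lambda\in(0,1)$. Let $(z^k)$ follow (4) with arbitrary random errors. Then, for all $K\ge1$,*
$$\mathbb E\|Jz^K-z^K\|^2\le\frac{\|z^0-z^\star\|^2+\sum_{k=0}^{K-1}\varepsilon_k}{\lambda(1-\lambda)K}+\frac1K\sum_{k=0}^{K-1}\sum_{j=k}^{K-1}\delta_j,$$
*where*
$$
\begin{aligned}
\varepsilon_k&:=2\lambda\,\mathbb E\big[\|e^k\|\|z^k-z^\star\|\big]+\lambda^2\,\mathbb E\|e^k\|^2,\\
\delta_k&:=4\,\mathbb E\big[\|e^k\|(\|z^{k+1}-z^\star\|+\|z^k-z^\star\|)\big].
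\end{aligned}
$$

For RAPP there is no need to estimate these sums. By Lemma 4.1 and Lemma 5.1(iii), the last term of (5) is at most $3qV_k(z^k)$.

**Theorem 6.2 (RAPP).** *Suppose $\gamma L<1$, and let $(z^k)$ be generated by RAPP with $q=(\gamma L)^\tau$. Then, for all $K\ge1$:*

(i) *the last iterate satisfies*
$$\|z^K-z^\star\|^2+cK\|Jz^K-z^K\|^2\le(1+3q)^{2K}\|z^0-z^\star\|^2;$$

(ii) *the sum of the squared residuals satisfies*
$$c\sum_{k=0}^{K-1}\|Jz^k-z^k\|^2\le(1+2q)^{2K}\|z^0-z^\star\|^2.$$

*In particular, if $\tau\ge\log K/\log(1/\gamma L)$, then*
$$\max\Big\{\|Jz^K-z^K\|^2,\ \frac1K\sum_{k=0}^{K-1}\|Jz^k-z^k\|^2\Big\}\le\frac{\exp(6)\,\|z^0-z^\star\|^2}{cK}. \tag{6}$$

**Remark 6.3.** By Remark 3.2, (6) contains both parts of Cor. 6.4 of Pethick et al. (2023). It does so without their hypothesis $D:=\sup_j\|z^j-z^\star\|<\infty$ and without the terms in $D^2$. Their choice of $\tau$ for the last iterate is twice as large, and with it the constant $\exp(6)$ improves to $\exp(6/K)$. Every $\rho>-1/L$ is covered by taking $\max\{0,-\rho\}<\gamma<1/L$ and $\lambda$ as in (1).

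Noise adds one term to the same recursion.

**Corollary 6.4 (Stochastic feedback).** *Suppose $\gamma L<1$. In outer iteration $k$ of RAPP, let each evaluation of $F$ be replaced by an estimate with mean squared error at most $\sigma_k^2$. Then*
$$\mathbb E\|Jz^K-z^K\|^2\le\frac{(1+3q)^{2K}}{cK}\Big(\|z^0-z^\star\|+\frac{\lambda\gamma}{1-\gamma L}\sum_{k=0}^{K-1}\sqrt{k+2}\,\sigma_k\Big)^2.$$

**Remark 6.5.** The estimates may be biased. For $q\le1/K$ and $\sigma_k^2=\mathcal O(k^{-3})$, the bound is $\mathcal O(\log^2K/K)$. For this noise schedule, the appendix of Pethick et al. (2023) gives $\mathcal O(1/\sqrt K)$ assuming bounded iterates.

## 7 Conclusion & limitations

The last iterate rate of RAPP follows from the potential of the exact iteration and its Lipschitz constant. We have not optimized the numerical constants. For general errors, (5) yields the $\mathcal O(1/K)$ rate when $\sum_k\sqrt k\,\|e^k\|<\infty$. This matches the condition in Bravo et al. (2019, Thm. 3.1), but the longer argument of Davis & Yin (2016) tolerates somewhat larger errors.

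The number of inner steps still grows with $K$. Under Assumption 3.1 some growth is necessary, because RAPP can diverge for any fixed $\tau$ (Appendix D.2). That example has $A\ne0$, so it does not settle the question of Pethick et al. about $\tau=2$ in the unconstrained case.

# Appendix

## A Proofs for Section 4 (The resolvent and its approximation)

We use Minty's theorem in the following form (Bauschke & Combettes, 2017, Thm. 21.1 and Cor. 23.9). For any $\mu>0$, a monotone operator $M$ is maximal if and only if $\operatorname{id}+\mu M$ is onto. In that case $(\operatorname{id}+\mu M)^{-1}$ is single-valued and nonexpansive on $\mathbb R^n$.

**Proof of Lemma 4.1.** For each $z$, the map $w\mapsto(\operatorname{id}+\gamma A)^{-1}(z-\gamma Fw)$ is a $\gamma L$-contraction. Its fixed points are the solutions of $z\in w+\gamma Sw$. By Banach's theorem there is exactly one, and it is $Jz$. Hence $\|w_k^\tau-Jz^k\|\le(\gamma L)^\tau\|z^k-Jz^k\|$. ∎

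**Proof of Lemma 4.3.** From $0\in Sz^\star$ we get $Jz^\star=z^\star$. Since $Rx\in\gamma S(Jx)$ and $x=Jx+Rx$, comonotonicity gives
$$\langle Rx-Ry,x-y\rangle=\langle Rx-Ry,Jx-Jy\rangle+\|Rx-Ry\|^2\ge\beta\|Rx-Ry\|^2.$$
Cauchy–Schwarz yields (2), and expanding $\|(x-y)-\lambda(Rx-Ry)\|^2$ yields (3). ∎

## B Proofs for Section 5 (A Lipschitz potential for inexact iterations)

**Proof of Lemma 5.1.** (i) By (3), $T$ is nonexpansive, so $\lambda\|RTz\|=\|Tz-T^2z\|\le\|z-Tz\|=\lambda\|Rz\|$. Using this and then (3) with $y=z^\star$,
$$V_{k+1}(Tz)^2\le\|Tz-z^\star\|^2+c\|Rz\|^2+ck\|Rz\|^2\le V_k(z)^2.$$

(ii) $V_k(z)$ is the Euclidean norm of $(z-z^\star,\sqrt{ck}\,Rz)$. By (2), this vector is an $\ell_k$-Lipschitz function of $z$.

(iii) By (2) with $y=z^\star$, we have $\beta^2\ell_k^2\|Rz\|^2=\beta^2\|Rz\|^2+ck\|Rz\|^2\le V_k(z)^2$. ∎

## C Proofs for Section 6 (Last iterate rates under cohypomonotonicity)

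Write $v_k:=V_k(z^k)$ and $d_k:=\|z^k-z^\star\|$, and note that $v_0=d_0$. The proofs of the two theorems are independent of each other.

**Proof of Theorem 6.1.** Each $V_k$ vanishes at $z^\star$, so Lemma 5.1(ii) gives $v_{k+1}+v_k\le\ell_{k+1}(d_{k+1}+d_k)$. Together with (5) and $\beta>1/2$, this yields
$$v_{k+1}^2-v_k^2\le\big(1+4c(k+1)\big)\,\lambda\|e^k\|(d_{k+1}+d_k).$$
Since $d_{k+1}\le d_k+\lambda\|e^k\|$, the right side has expectation at most $\varepsilon_k+c\lambda(k+1)\delta_k$. Summing over $k<K$ and then taking expectations,
$$cK\,\mathbb E\|Rz^K\|^2\le\mathbb E v_K^2\le d_0^2+\sum_{k<K}\varepsilon_k+c\lambda\sum_{k<K}(k+1)\delta_k.$$
The last sum equals the double sum in the statement. Divide by $cK$, and use $c\ge\lambda(1-\lambda)$ and $\lambda<1$. ∎

**Proof of Theorem 6.2.** (i) From $c\le\beta^2$ we get $\ell_{k+1}^2\le\ell_k^2+1\le2\ell_k^2$. As $\lambda<2\beta$, it follows that $\lambda\ell_{k+1}\le3\beta\ell_k$. By (5), Lemma 4.1 and Lemma 5.1(iii),
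$$v_{k+1}\le v_k+3q\,\beta\ell_k\|Rz^k\|\le(1+3q)\,v_k.$$
Hence $v_K\le(1+3q)^Kd_0$, which is the claim.

(ii) By Lemma 4.1 and (2), $\lambda\|e^k\|\le2q\beta\|Rz^k\|\le2qd_k$. The triangle inequality in $\mathbb R^{2n}$ and (3) with $y=z^\star$ give
$$\sqrt{d_{k+1}^2+c\|Rz^k\|^2}\le d_k+\lambda\|e^k\|\le(1+2q)\,d_k.$$
Thus $d_k^2+c\sum_{j<k}\|Rz^j\|^2$ grows by a factor of at most $(1+2q)^2$ per step, which proves (ii).

Finally, the condition on $\tau$ gives $q\le1/K$, so $(1+3q)^{2K}\le\exp(6)$ and (6) follows. ∎

**Proof of Corollary 6.4.** Write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. By nonexpansiveness of $(\operatorname{id}+\gamma A)^{-1}$ and Minkowski's inequality,
$$\|w_k^{t+1}-Jz^k\|_{L^2}\le\gamma L\|w_k^t-Jz^k\|_{L^2}+\gamma\sigma_k.$$
Therefore $\|e^k\|_{L^2}\le q\|Rz^k\|_{L^2}+\gamma\sigma_k/(1-\gamma L)$. Take $L^2$ norms in (5) and argue as in Theorem 6.2(i), using $\ell_{k+1}\le\sqrt{k+2}$ for the noise term:
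$$\|v_{k+1}\|_{L^2}\le(1+3q)\|v_k\|_{L^2}+\frac{\lambda\gamma}{1-\gamma L}\sqrt{k+2}\,\sigma_k.$$
Unroll this recursion and use $cK\|Rz^K\|^2\le v_K^2$. ∎

## D Complements

Neither subsection is needed for the rate of RAPP.

### D.1 The resolvent for large stepsizes

By Assumption 3.1(iii), $M:=S^{-1}-\rho\operatorname{id}$ is monotone. Moreover, $z\in w+\gamma Sw$ holds exactly when $w=z-\gamma u$ for some $u$ with
$$z\in Mu+(\gamma+\rho)u.$$
For a stepsize in $(\max\{0,-\rho\},1/L)$, Lemma 4.1 shows that this inclusion is solvable for every $z$. So $M$ is maximal by Minty's theorem. By the same theorem, the inclusion has a unique solution whenever $\gamma+\rho>0$, which (1) guarantees. This proves Remark 4.2.

### D.2 Divergence for a fixed number of inner steps

Fix $\tau\ge1$, $\lambda>0$ and $0<\gamma L<1$, and identify $\mathbb R^2$ with $\mathbb C$. For $a\in(0,\gamma L]$ and real $\theta\ne0$, let
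$$\gamma Fz=iaz,\qquad \gamma Az=i(\theta-a)z.$$
Both operators are skew, so Assumption 3.1 holds with $\rho=0$, and $z^\star=0$.

Each inner step multiplies $w_k^t-Jz^k$ by $\kappa_\theta:=-ia/(1+i(\theta-a))$. Hence $z^{k+1}=m_\theta z^k$, where
$$m_\theta=1-\lambda(1-\kappa_\theta^\tau)\frac{i\theta}{1+i\theta},\qquad |m_\theta|^2=1-2\lambda\theta\operatorname{Im}(\kappa_0^\tau)+\mathcal O(\theta^2).$$
Since $\arg\kappa_0=\arctan a-\pi/2$ is continuous and strictly increasing in $a$, we can choose $a$ with $\operatorname{Im}(\kappa_0^\tau)\ne0$. A small $\theta$ of the opposite sign then gives $|m_\theta|>1$. From any $z^0\ne0$, both the iterates and the residuals diverge. In particular, the hypothesis $D<\infty$ discussed in Remark 6.3 can fail.
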